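# Nonlinear packet dropout compensation for linear quadratic regulation over Markovian channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** An actuator that misses a control packet usually zeroes, holds, or rescales its last input. This paper asks what changes if it applies a fixed nonlinear function to each of the $m$ components of that input. We consider stabilizable plants, positive-definite weights, and exact real arithmetic. We compare the cost with that of an ideal predictive actuator, in the worst case over finite-state Markov channels, horizons, and initial states. For large $\ell$, an explicit $\ell$-Lipschitz zigzag achieves the cost ratio $1+O(1/\ell)$. This order is optimal if more than $m$ eigenvalues have modulus at least one. If more than $m$ have modulus above one, a finite ratio forces the variation of the function's iterates to grow at least at an explicit rate. Discontinuous functions approach this rate whenever each input alone can stabilize the plant. Finally, for hyperbolic, nonresonant single-input plants with two or more unstable eigenvalues, an arbitrarily small Lipschitz constant suffices to exceed the critical Bernoulli loss probability of linear compensation.

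## 1 Introduction

A wireless control loop must keep acting on the plant while packets are being lost, and fading makes the losses arrive in bursts. The finite-state Markov channel (FSMC) is a standard model of this behavior [14,22].

What happens during a burst depends on the actuator. A simple actuator stores only its last input. A predictive actuator receives the state or a long input sequence and continues the controller's plan. The difference is large even for Bernoulli losses of probability $p$. Let $M$ be the product of the moduli of the unstable eigenvalues of the state matrix $A$, and let $\rho$ denote the spectral radius. With one input and zero-input compensation, mean-square stabilization requires $pM^2<1$ [3]. A bounded prediction error requires only $p\rho(A)^2<1$ [14].

### 1.1 Study motivation and technical challenges

Zacchia Lun, Smarra, and D'Innocenzo [22] studied linear quadratic regulation (LQR) over FSMCs when, at each dropout, the $i$th actuator multiplies its last input by $\phi_i\in[0,1]$. They mention nonlinear and dynamic compensators only to set them aside on grounds of complexity. This paper keeps their architecture, with one transmitted and one stored number per input, and replaces the multiplication by a function $f_i$. *How close to a predictive actuator can this architecture come, and how irregular must $f_i$ be?*

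A real number can encode an entire input sequence, but that fact does not answer the question. The transmitted number is itself applied to the plant, and so is each of its iterates. Every digit used for coding therefore disturbs the unstable modes and enters the cost. Moreover, the actuator has no clock, and each delivery overwrites its memory.

### 1.2 Related works

Schenato [18] compared zero-input and hold-input compensation and found that neither dominates. Scaled holds were studied for Bernoulli losses in [16,21] and for FSMCs in [22]. The closest limitation result is due to Ishii [10, Prop. 4.4]. He showed that, under linear control, internally stable linear decoders of any order at the actuator cannot relax Elia's condition $pM^2<1$ [3].

At the other extreme, Gupta, Hassibi, and Murray [7] established the optimality of transmitting the state estimate and predicting during losses. Lemma 3 below is a version of their argument. Liu et al. [14] found the stability condition for such a predictor over FSMCs. Packetized predictive control implements the same idea with buffers [2], and reducing its bandwidth remains an active subject [13].

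Our methods have several precedents. Representing several numbers by one through a zigzag curve goes back to Shannon [19], and signaling through a control action to Witsenhausen [20]. Expanding maps serve as codes in [1,8], chaotic quantized feedback appears in [6], and geometrically spaced input levels appear in [4]. The proof of Lemma 5 adapts the shadowing argument of hyperbolic dynamics [11]. The volume count in Theorem 10 follows the pattern of data-rate theorems [17]. We know of no earlier bounds on the cost achievable by a static nonlinear function of the last input.

### 1.3 Contribution statement

Let $m$ be the number of inputs. The *cost ratio* is the worst-case ratio of the optimal cost to that of the predictive actuator. Under Assumptions 1 and 2, we prove the following.

1. For large $\ell$, one explicit $\ell$-Lipschitz function has cost ratio at most $1+C/\ell$. Its controller uses no acknowledgments, channel states, or channel statistics. If more than $m$ eigenvalues have modulus at least one, every $\ell$-Lipschitz compensator has ratio at least $1+C'/\ell$ (Section 4).
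2. If more than $m$ eigenvalues have modulus above one, every compensator with a finite ratio has growth rate at least an explicit number $\gamma^\star>1$. If each input alone can stabilize the plant, discontinuous compensators attain a finite ratio at rates arbitrarily close to $\gamma^\star$ (Section 5).
3. Consider a single-input plant with no eigenvalue on the unit circle and at least two outside it, subject to a nonresonance condition. For every $\ell\in(0,1]$, some $\ell$-Lipschitz compensator keeps the second moment bounded at Bernoulli loss probability $M^{-2}+c\ell^2$, where $c>0$ is independent of $\ell$ (Section 6).

## 2 Model and problem formulation

Consider the system

$$
x_{k+1}=Ax_k+Bu_k+w_k,\qquad u_k=\delta_ku_k^c+(1-\delta_k)F(u_{k-1}),\tag{1}
$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, deterministic $x_0$, and $u_{-1}=0$. The columns of $B$ are $b_1,\dots,b_m$. The *compensator* is

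$$F(u)=(f_1(u^1),\dots,f_m(u^m)),$$

where each $f_i:\mathbb R\to\mathbb R$ is Borel and $f_i(0)=0$. The model of [22] has $f_i(s)=\phi_is$. As there, packets and actuators handle real numbers exactly.

The channel state $\theta_k$ is a finite ergodic Markov chain with transition probabilities $p_{ij}$ and any initial distribution. Given this chain, the outcomes $\delta_k\in\{0,1\}$ are independent, and delivery in state $j$ has probability $\hat\delta_j$. Put $P_0=[p_{ij}(1-\hat\delta_j)]$. The command $u_k^c$ is a Borel function of $(x_t)_{t\le k}$ and $(\delta_t,\theta_t)_{t<k}$. With $\|x\|_Q^2=x^\top Qx$, the cost is

$$
J_T=\mathbb E\Big[\sum_{k<T}\big(\|x_k\|_Q^2+\|u_k\|_R^2\big)+\|x_T\|_Q^2\Big].
$$

**Assumption 1.** The noise $\{w_k\}$ is white Gaussian with zero mean and covariance $\Sigma_w\succeq0$, and is independent of the channel.

**Assumption 2.** The pair $(A,B)$ is stabilizable, $Q\succ0$, and $R\succ0$.

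The Riccati recursion for a lossless link starts from $X_T=Q$ and reads

$$
S_k=R+B^\top X_{k+1}B,\quad K_k=-S_k^{-1}B^\top X_{k+1}A,\quad X_k=Q+A^\top X_{k+1}A-K_k^\top S_kK_k.
$$

Under Assumption 2, $(X_k,S_k,K_k)$ converges to a limit $(X,S,K)$ as $T-k\to\infty$. Moreover, $Q\preceq X_k\preceq X$ and $\rho(A+BK)<1$.

Let $\tau$ be the first delivery time. Set $\hat x_k=0$ for $k<\tau$, $\hat x_k=x_k$ at deliveries, and $\hat x_k=A\hat x_{k-1}+Bu_{k-1}$ at all other times. The *predictive actuator* applies $u_k=K_k\hat x_k$. Denote its cost by $J_T^\circ(x_0)$, and denote the infimum of $J_T$ over all controllers for (1) by $J_T^F(x_0)$.

*Problem statement:* Determine how the regularity of $F$ constrains the cost ratio

$$
c(F)=\sup\frac{J_T^F(x_0)}{J_T^\circ(x_0)},
$$

where the supremum is over all FSMCs, all $T\ge1$, and all $x_0\ne0$.

Unless stated otherwise, $|\cdot|$ is the Euclidean norm. Inside proofs, $C$ denotes constants that may change from line to line.

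## 3 Predictive benchmark and coasting trajectories

The first lemma shows that $J_T^\circ$ is the best cost of any actuator that is idle until its first packet. Write $e_k=x_k-\hat x_k$.

**Lemma 3.** *Suppose that $u_k=0$ for $k<\tau$ and that, given the channel path, each later $u_k$ is a function of the states up to the latest delivery. This holds in particular for (1). If $J_T<\infty$, then $\mathbb E|\hat x_k|^2\le\mathbb E|x_k|^2$ for $k<T$, and*

$$
J_T=J_T^\circ(x_0)+\sum_{k<T}\mathbb E\|u_k-K_k\hat x_k\|_{S_k}^2,\tag{2}
$$

$$
J_T^\circ(x_0)=\|x_0\|_{X_0}^2+\sum_{k<T}\big(\operatorname{tr}X_{k+1}\Sigma_w+\mathbb E\|K_ke_k\|_{S_k}^2\big).\tag{3}
$$

**Proof.** Completing squares gives

$$
J_T=\|x_0\|_{X_0}^2+\sum_{k<T}\big(\operatorname{tr}X_{k+1}\Sigma_w+\mathbb E\|u_k-K_kx_k\|_{S_k}^2\big).
$$

Condition on the channel path. For $k<\tau$, both $u_k$ and $\hat x_k$ vanish, and $e_k$ is the uncontrolled state. Otherwise, let $t\le k$ be the latest delivery. Then $e_k=\sum_{j=t}^{k-1}A^{k-1-j}w_j$ is centered and independent of $(u_k,\hat x_k)$. In both cases the cross terms vanish, and $e_k$ does not depend on the inputs. ∎

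The *coasting trajectory* of a state $x$ and a command $u$ is the noiseless motion when no further packet arrives:

$$
z_0=x,\qquad v_j=F^j(u),\qquad z_{j+1}=Az_j+Bv_j,
$$

where $F^j$ is the $j$th iterate. Its cost is

$$
\mathcal J_T(x,u)=\sum_{j<T}\big(\|z_j\|_Q^2+\|v_j\|_R^2\big)+\|z_T\|_Q^2=\|x\|_{X_0}^2+\sum_{j<T}\|v_j-K_jz_j\|_{S_j}^2.\tag{4}
$$

Both of our lower bounds on the cost ratio rest on the next lemma, and hence on large initial states and long bursts.

**Lemma 4.** *Let $c(F)<c'<\infty$ and fix $T$. For every sufficiently large $x$ there is a command $u$ with $\mathcal J_T(x,u)\le c'\|x\|_{X_0}^2$.*

**Proof.** Take the two-state channel that delivers at time $0$ and afterwards delivers independently with probability $\alpha$. The event $\delta_1=\dots=\delta_{T-1}=0$ has probability $(1-\alpha)^{T-1}$. Conditionally on it, a controller with $u_0^c=u$ pays $\mathcal J_T(x,u)+n_T$, and the predictive actuator pays $\|x\|_{X_0}^2+n_T$. The noise term $n_T\ge0$ does not depend on $x$ or $u$.

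On each of the finitely many other loss patterns, the predictive actuator has a finite cost independent of $\alpha$. Letting $\alpha\to0$ gives $\inf_u\mathcal J_T(x,u)\le c(F)(\|x\|_{X_0}^2+n_T)$. The claim follows because $X_0\succ0$. ∎

## 4 Near-optimal LQR with Lipschitz compensators

### 4.1 The zigzag compensator

For $\kappa\ge3$, put $q=(\kappa+1)/(\kappa-1)\le2$. Let $Z_\kappa$ be the odd function with

$$
Z_\kappa(q^j)=(-1)^j\kappa q^j,\qquad j\in\mathbb Z,
$$

that is affine on every *tooth* $\pm[q^j,q^{j+1}]$. Its slopes are $\pm\kappa^2$ and $|Z_\kappa(s)|\le\kappa|s|$, so it is $\kappa^2$-Lipschitz. A tooth $I$ containing a point $t\neq0$ satisfies

$$
\operatorname{length}(I)\le4|t|/\kappa,\qquad Z_\kappa(I)\supseteq[-\kappa|t|/2,\ \kappa|t|/2].\tag{5}
$$

Let $F_\ell$ apply $Z_{\sqrt\ell}$ to every component. Its orbits can imitate any bounded linear feedback forever.

**Lemma 5.** *Let $\bar a,\bar b,\bar g\ge1$ bound the induced maximum norms of $A$, of $B$, and of all gains in a sequence $G_0,G_1,\dots$, respectively. Put $h=(\bar g+1)(2\bar a+\bar b(\bar g+1))$ and let $\ell\ge9h^2$. There is a Borel map $\chi$ such that, under $F_\ell$, the coasting trajectory of $(x,\chi(x))$ satisfies*

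$$
|v_j-G_jz_j|_\infty\le\frac{4h}{\sqrt\ell}\,|z_j|_\infty\qquad\text{for all }x\text{ and all }j\ge0.\tag{6}
$$

**Proof.** All norms in this proof are maximum norms, and $\kappa=\sqrt\ell\ge3h$. Note that $h\ge4(\bar g+1)$ and $h\ge2\bar b(\bar g+1)$.

We construct sets $D_j\ni0$ and affine maps $\pi_j,\xi_j$ on $D_j$ with the following properties, where $y_j=\xi_j(0)$.

- (i) For $v\in D_j$, the command $\pi_j(v)$ produces $v_j=v$ and $z_j=\xi_j(v)$, and satisfies (6) at all steps before $j$.
- (ii) The map $\xi_j$ is $(2\bar b/\ell)$-Lipschitz.
- (iii) The set $D_j$ contains the cube $|v|\le(\bar g+1)|y_j|$.

Start with $D_0=\mathbb R^m$, $\pi_0(v)=v$, and $\xi_0\equiv x$. If $y_j=0$, set $\chi(x)=\pi_j(0)$ and stop, since the trajectory vanishes from step $j$ on.

Otherwise, move each component of $G_jy_j$ away from zero by $2h|y_j|/\kappa$. Let $I_j$ be the product of teeth containing the resulting numbers. By (5), every $v\in I_j$ satisfies

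$$
|v-G_jy_j|\le\frac{2h+4(\bar g+1)}{\kappa}|y_j|\le\frac{3h}{\kappa}|y_j|.
$$

Hence $|v|\le(\bar g+1)|y_j|$, and $I_j\subset D_j$. By (ii),

$$|\xi_j(v)-y_j|\le h|y_j|/\ell\le|y_j|/(3\kappa).$$

The last two displays give $|v-G_j\xi_j(v)|\le(4h/\kappa)|\xi_j(v)|$, which is (6) at step $j$.

Again by (5), $F_\ell(I_j)$ contains $D_{j+1}=\{|v|\le h|y_j|\}$. Let $\beta:D_{j+1}\to I_j$ be the inverse branch of $F_\ell$, which is affine and $(1/\ell)$-Lipschitz. Define

$$
\pi_{j+1}=\pi_j\circ\beta,\qquad \xi_{j+1}=A\,(\xi_j\circ\beta)+B\beta.
$$

Property (i) holds by construction. Property (ii) holds because $(2\bar a\bar b/\ell+\bar b)/\ell\le2\bar b/\ell$. Property (iii) holds because $|y_{j+1}|\le(2\bar a+\bar b(\bar g+1))|y_j|$.

If the construction never stops, the sets $\pi_j(I_j)$ are compact and nested, with diameters at most $2(\bar g+1)(h/\ell)^j|x|$. Let $\chi(x)$ be their common point, so that $\chi(x)=\lim_j\pi_j(0)$. With fixed rules for breaking ties, every step is Borel in $x$, and hence so is $\chi$. ∎

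### 4.2 Finite-horizon LQR

**Theorem 6.** *There are positive constants $C,C',\ell_0$, depending only on $(A,B,Q,R)$, with the following properties.*

*(a) For $\ell\ge\ell_0$, $c(F_\ell)\le1+C/\ell$. The bound is met by a controller whose command depends only on $x_k$ and $T-k$ and is the same for all channels.*

*(b) Suppose that $A$ has more than $m$ eigenvalues of modulus at least one, counted with multiplicity. If $\ell\ge1$ and every $f_i$ is $\ell$-Lipschitz, then $c(F)\ge1+C'/\ell$.*

**Proof.** (a) Choose $\bar g$ to bound the Riccati gains of all horizons. At time $k$, send the command of Lemma 5 for the state $x_k$ and the gains $K_k,\dots,K_{T-1},0,\dots$. From one delivery until just before the next, $(\hat x_k,u_k)$ follows the corresponding coasting trajectory. Thus (6) gives

$$
\|u_k-K_k\hat x_k\|_{S_k}^2\le16mh^2\|S\|\,|\hat x_k|^2/\ell.\tag{7}
$$

The same holds trivially before $\tau$. The inputs grow at most linearly with the states, so $J_T<\infty$. Put $C_0=16mh^2\|S\|/\lambda_{\min}(Q)$. Lemma 3 yields $J_T\le J_T^\circ+(C_0/\ell)J_T$. The claim follows with $C=2C_0$ and $\ell_0=\max(9h^2,2C_0)$.

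(b) We first show that, for some $i$, the $i$th rows of $K$ and $K(A+BK)$ are linearly independent. Otherwise, $K(A+BK)=DK$ for a diagonal matrix $D$. Then $\ker K$ is invariant under $A+BK$, which agrees with $A$ on it. So $A$ has at least $n-m$ stable eigenvalues, contrary to the hypothesis.

Since the gains converge, we can fix $T\ge2$ such that the linear map

$$
x\mapsto\big((K_0x)^i,\ (K_1(A+BK_0)x)^i\big)
$$

is onto $\mathbb R^2$. Fix a linear right inverse of this map.

Suppose that $c(F)<1+\eta$. Given a large $y\in\mathbb R^2$, let $x$ be its image under the right inverse. Lemma 4 and (4) provide a command with

$$|v_0-K_0x|+|v_1-K_1z_1|\le C\sqrt\eta\,|y|.$$

Also, $z_1=(A+BK_0)x+B(v_0-K_0x)$. Therefore, for every large $y$, there is a number $s=v_0^i$ with

$$
|s-y^1|\le\varepsilon|y|,\qquad|f_i(s)-y^2|\le\varepsilon|y|.\tag{8}
$$

Here $\varepsilon=C_1\sqrt\eta$, and $C_1$ depends only on $(A,B,Q,R)$.

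Assume $\varepsilon\le1/2$. Applying (8) to $y=(0,r)$ with $r$ large gives $s$ with $|s|\le\varepsilon r$ and $f_i(s)\ge r/2$. Since $|s|\ge r/(2\ell)$ is also large, we may apply (8) to $y=(s,0)$. This gives $s'$ with $|s'-s|\le\varepsilon^2r$ and $|f_i(s')|\le r/4$. The Lipschitz bound forces $\ell\varepsilon^2\ge1/4$.

The last inequality is trivial if $\varepsilon>1/2$. Hence $\eta\ge1/(4C_1^2\ell)$ in all cases. ∎

In particular, with the zigzag in place, acknowledgments and channel state observations can improve the cost by a factor of at most $1+C/\ell$.

### 4.3 Infinite-horizon LQR

**Corollary 7.** *For $\ell\ge\ell_0$ and the compensator $F_\ell$, there is one time-invariant controller $u_k^c=\chi(x_k)$ such that, on every FSMC with $\rho(A)^2\rho(P_0)<1$,*

$$
\sup_k\mathbb E|x_k|^2<\infty,\qquad\limsup_{T\to\infty}\frac{J_T}{T}\le\Big(1+\frac C\ell\Big)\limsup_{T\to\infty}\frac{J_T^\circ(x_0)}{T}.
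$$

**Proof.** Use Lemma 5 with $G_j\equiv K$. A prescribed run of $j+1$ losses has probability at most $\|P_0^j\|_\infty$. Hence

$$
\mathbb E|e_k|^2\le\|P_0^k\|_\infty|A^kx_0|^2+\sum_{j<k}\|P_0^j\|_\infty\operatorname{tr}\big(A^j\Sigma_w(A^j)^\top\big),
$$

which is bounded in $k$. Completing squares with $X$ and using (7) with the limiting gain gives

$$
\Big(1-\frac{C_0}{\ell}\Big)\mathbb E\big(\|x_k\|_Q^2+\|u_k\|_R^2\big)+\mathbb E\|x_{k+1}\|_X^2\le\mathbb E\|x_k\|_X^2+\operatorname{tr}X\Sigma_w+\mathbb E\|Ke_k\|_S^2.
$$

Since $Q\succ0$, the sequence $\mathbb E\|x_k\|_X^2$ contracts up to a bounded term and is therefore bounded. Now sum over $k<T$. By (3) and the convergence of the Riccati recursion, the last two terms sum to $J_T^\circ+o(T)$, which gives the second claim. ∎

The channel condition is the one found in [14] to characterize bounded remote estimation error.

## 5 Minimal growth rate of a compensator

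The zigzag stretches and folds its argument at every dropout. This section determines how much stretching a finite cost ratio needs.

**Definition 8.** The *growth rate* $\gamma(f)$ is the infimum of the numbers $t>0$ for which some constant $C$ satisfies

$$
\operatorname{Var}_{[-r,r]}f^j\le Ct^jr\qquad\text{for all }j\ge0,\ r>0,
$$

where $\operatorname{Var}$ is total variation and $\inf\emptyset=\infty$. Set $\gamma(F)=\max_i\gamma(f_i)$.

Multiplication by $\phi$ has growth rate $|\phi|$, and an $\ell$-Lipschitz function has growth rate at most $\ell$. For continuous piecewise monotone maps of an interval, the growth of variation determines the topological entropy [15].

We first show that one stabilizing command per state suffices for a finite ratio.

**Lemma 9.** *Suppose that a Borel map $\chi$ and constants $C_2$ and $\beta\in(0,1)$ give $|z_j|+|v_j|\le C_2\beta^j|x|$ along the coasting trajectory of $(x,\chi(x))$, for all $x$ and $j$. Then $c(F)<\infty$.*

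**Proof.** Choose $L_0\ge1$ with $C_2\beta^{L_0}\le1/2$. Define restart times by $\sigma_0=\tau$, with $\sigma_{i+1}$ the first delivery at or after $\sigma_i+L_0$. The controller sends $F(u_{k-1})$ when $\sigma_i<k<\sigma_i+L_0$, and $\chi(x_k)$ otherwise. The acknowledgments make this rule admissible. On $[\sigma_i,\sigma_{i+1})$, the inputs are the iterates of $\chi(x_{\sigma_i})$.

Condition on the channel path, and put $\mathcal N(a)=\sum_{j<a}\operatorname{tr}(A^j\Sigma_w(A^j)^\top)$. For $\sigma_i<k\le\sigma_{i+1}$,

$$
\mathbb E|x_k|^2\le C_2^2\beta^{2(k-\sigma_i)}\,\mathbb E|x_{\sigma_i}|^2+\mathcal N(k-\sigma_i).\tag{9}
$$

Let $k-a$ be the last delivery strictly before $k$, so that $k-\sigma_i<a+L_0$. The state $x_k^\circ$ under the predictive actuator satisfies $\mathbb E|x_k^\circ|^2\ge\mathcal N(a)$, since no input has reacted to the last $a$ noise samples. Also, $\mathcal N(a+1)\le(1+\|A\|^2)\mathcal N(a)$ for $a\ge1$. Thus the last term of (9) is at most $C\,\mathbb E|x_k^\circ|^2$. In particular,

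$$
\mathbb E|x_{\sigma_{i+1}}|^2\le\tfrac14\mathbb E|x_{\sigma_i}|^2+C\,\mathbb E|x^\circ_{\sigma_{i+1}}|^2.
$$

Since $x_k=x_k^\circ$ for $k\le\tau$, it follows that $\sum_{\sigma_i\le T}\mathbb E|x_{\sigma_i}|^2\le C\sum_{k\le T}\mathbb E|x_k^\circ|^2$. Summing (9) and the geometric bounds on the inputs bounds the conditional cost by a constant times the same sum. The constant does not depend on the path, on $T$, or on $x_0$. Averaging over paths and using $Q\succ0$ completes the proof. ∎

**Theorem 10.** *Let $\lambda_1,\dots,\lambda_\nu$ be the eigenvalues of $A$ of modulus above one, listed with multiplicity in order of decreasing modulus. Suppose that $\nu>m$, and put*

$$
\gamma^\star=\min_{0\le d<m}\Big(\prod_{j=d+1}^{\nu}|\lambda_j|\Big)^{1/(m-d)}.
$$

*(a) If $c(F)<\infty$, then $\gamma(F)\ge\gamma^\star$.*

*(b) If every pair $(A,b_i)$ is stabilizable, then for each $\gamma>\gamma^\star$ there is a compensator with $\gamma(F)\le\gamma$ and $c(F)<\infty$. Its components are discontinuous, with finitely many affine pieces on each compact interval not containing zero.*

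**Proof.** For $t>1$, let

$$
\psi(t)=\sum_{j=1}^{\nu}\min\Big(1,\frac{\log|\lambda_j|}{\log t}\Big)=\min_{0\le d\le\nu}\Big(d+\sum_{j=d+1}^\nu\frac{\log|\lambda_j|}{\log t}\Big).
$$

The terms with $d\ge m$ exceed $m$, because $\nu>m$. Hence $\psi(t)\le m$ exactly when $t\ge\gamma^\star$, and $\psi(t)<m$ exactly when $t>\gamma^\star$.

*Part (a).* Fix $t'>t>\max(1,\gamma(F))$. Let $A_u$ and $b_{i,u}$ be the parts of $A$ and $b_i$ in the $\nu$-dimensional unstable spectral subspace. Choose coordinates in which $A_u$ is block diagonal and each block has eigenvalues of a single modulus $\mu$. Let $D$ act on that block as the scalar $\min(1,t/\mu)$. Then $D$ commutes with $A_u$, and

$$
\|D\|\le1,\qquad\rho(DA_u)\le t,\qquad|\det DA_u|=t^{\psi(t)}.
$$

Fix a horizon $k$ and take $r$ large. By Lemma 4 and $X_0\preceq X$, every unstable state in the shell $r/2\le|x|\le r$ has a command with $|u|+|z_k|\le Cr$. Here and below, $C$ is independent of $k$ and $r$. Projecting on the unstable subspace and multiplying by $D^k$ gives

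$$
\Big|(DA_u)^kx+\sum_{i=1}^m\Gamma_i(u^i)\Big|\le Cr,\qquad
\Gamma_i(s)=\sum_{j<k}D^{j+1}(DA_u)^{k-1-j}b_{i,u}\,f_i^j(s).
$$

The variation of $\Gamma_i$ on $[-Cr,Cr]$ is at most $C\sum_{j<k}(t')^{k-1-j}t^jr\le C(t')^kr$.

The range of a function of variation $V$ is covered by at most $1+V/r$ balls of radius $r$, as a maximal $r$-separated subset shows. So the image of the shell under $(DA_u)^k$ is covered by $C(t')^{mk}$ balls of radius $Cr$. Comparing volumes gives $t^{k\psi(t)}\le C(t')^{mk}$.

Letting $k\to\infty$ and then $t'\downarrow t$ yields $\psi(t)\le m$, that is, $t\ge\gamma^\star$. Since $\gamma^\star>1$, this proves (a).

*Part (b).* We verify the hypothesis of Lemma 9. Stable modes decay exponentially when the inputs do, so we discard them. Now $A$ is invertible and each $(A,b_i)$ is controllable.

Write $A=\operatorname{diag}(A_f,A_s)$, where the *fast* block $A_f$ has the $d$ eigenvalues of modulus at least $\gamma$, and the *slow* block $A_s$ has the rest. From $\psi(\gamma)<m$,

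$$
d<m,\qquad|\det A_s|<\gamma^{m-d}.\tag{10}
$$

Time is divided into blocks of a large length $L\ge3n+2$. A *word* $\omega=(\omega_0,\dots,\omega_{L-1})$ applied through input $i$ during a block produces the *displacement* $\mathcal R_i\omega=\sum_jA^{L-1-j}b_i\omega_j$. Each map $\mathcal R_i$ is onto.

*Step 1: digits.* Let $\varsigma_l$ be the singular values of $A_s^L$, and let $k_l=\lceil\log_2(2n(1+\varsigma_l))\rceil$. Along the $l$th principal axis of the image of the unit ball, the signed sums $\sum_{j<k_l}\pm2^j/(2n)$ approximate every point of $[-\varsigma_l,\varsigma_l]$ within $1/(2n)$.

We have $\prod_l(1+\varsigma_l)\le|\det A_s|^L(1+\|A_s^{-L}\|)^n$, and $\|A_s^{-L}\|$ grows at most polynomially. Thus the total number of signs is $L\log_2|\det A_s|+O(\log L)$.

Share these signed vectors as evenly as possible among the inputs $i>d$, and let $\mathcal D_i$ be the set of signed sums of the $i$th share. By (10), for large $L$ each $\mathcal D_i$ has at most $\gamma^L-1$ elements. Moreover,

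$$
\text{for every slow }z\text{ with }|z|\le1\text{ there is }\Delta\in\textstyle\sum_{i>d}\mathcal D_i\text{ with }|A_s^Lz+\Delta|\le\tfrac12.\tag{11}
$$

*Step 2: distinguishable words.* No nonzero linear functional involving at most two coordinates vanishes on $\ker\mathcal R_i$. Indeed, its coefficients would have the form $y^\top A^{L-1-j}b_i$ and would include $n$ consecutive zeros. Controllability and invertibility then force $y=0$.

So each equation $\omega_j=\text{const}$, and each equation $\omega_j=2^k\omega_{j'}$ with $j\ne j'$, defines a null subset of every coset of $\ker\mathcal R_i$. Choosing words one after another, we can realize any finite list of displacements by words whose entries are nonzero and have no pairwise ratio in $2^{\mathbb Z}$. Call such a list *separated*. We can likewise realize any displacement by a word $\eta$ with nonzero entries.

For a separated list and small $\varepsilon>0$, the intervals $2^k(\omega_j+\varepsilon\eta_j[-1,1])$ avoid zero and are pairwise disjoint over all listed words, all $j$, and all $k\in\mathbb Z$. This makes the following definitions unambiguous. We use one $\varepsilon$ for all inputs and set $f_i=0$ wherever no other value is assigned.

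*Step 3: inputs $i\le d$.* Take one separated word $\omega$ with zero displacement. Take $\eta$ with displacement equal to the $i$th basis vector $\mathbf e_i$ of the fast subspace. For $|t|\le1$ and $j<L-1$, define

$$
f_i\big(2^k(\omega_j+\varepsilon t\eta_j)\big)=2^k(\omega_{j+1}+\varepsilon t\eta_{j+1}).
$$

The command $2^k(\omega_0+\varepsilon t\eta_0)$ produces the displacement $2^k\varepsilon t\,\mathbf e_i$ in the first block, and zero input afterwards.

*Step 4: inputs $i>d$.* List $\mathcal D_i$ as $\Delta_0,\dots,\Delta_{N-2}$ and append $\Delta_{N-1}=0$, so that $N\le\gamma^L$. Take separated words $\omega^l$ with displacements $\Delta_l$, and take $\eta$ with zero displacement. For $t\in[0,1)$, define

$$
f_i\big(2^k(\omega_j^l+\varepsilon t\eta_j)\big)=
\begin{cases}
2^k(\omega_{j+1}^l+\varepsilon t\eta_{j+1}),&j<L-1,\\[2pt]
2^{k-1}\big(\omega_0^{\lfloor Nt\rfloor}+\varepsilon(Nt-\lfloor Nt\rfloor)\eta_0\big),&j=L-1.
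\end{cases}
$$

Given digits $l_0,l_1,\dots\in\{0,\dots,N-2\}$, put $t=\sum_{a\ge1}l_aN^{-a}$. The command $2^k(\omega_0^{l_0}+\varepsilon t\eta_0)$ produces exactly the displacement $2^{k-a}\Delta_{l_a}$ in block $a=0,1,\dots$. The digits still stored in $t$ contribute nothing, because $\mathcal R_i\eta=0$.

*Step 5: verification.* Every $f_i$ satisfies $f_i(2s)=2f_i(s)$, and $|f_i^j(s)|\le C|s|$ uniformly in $j$. On $1\le|s|\le2$, the iterate $f_i^j$ has at most $C\gamma^j$ affine pieces, since a piece splits only at the end of a word, and then into at most $\gamma^L$ parts. Its variation there, including jumps, is at most $C\gamma^j$. Summing over dyadic intervals gives $\gamma(F)\le\gamma$.

Set $\chi(0)=0$. For $x=(x_f,x_s)\ne0$, take the least integer $k$ with $2^k\ge|x_s|$ and $2^k\varepsilon\ge|A_f^Lx_f|$. Then $2^k\le C|x|$. Use Step 3 to cancel $A_f^Lx_f$, so that the fast state is zero at the end of every block. Use (11) to choose the digits of Step 4 so that the slow state has norm at most $2^{k-a}$ at time $aL$.

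All states and inputs in block $a$ are then at most $C2^{k-a}$. Fixed rules for breaking ties make $\chi$ Borel, and Lemma 9 applies. ∎

**Remark 11.** When $\nu>m$, every compensator of [22] has $\gamma(F)\le1<\gamma^\star$, and so has an infinite cost ratio. For $m=1$, we get $\gamma^\star=M$, the quantity in the data-rate theorem [17]. For $m>1$, $\gamma^\star$ can be smaller than $M^{1/m}$, because one input can cancel one arbitrarily fast mode at growth rate zero.

## 6 Closed-loop stability under weak nonlinearities

Theorem 10 might suggest that only steep functions are useful. However, an arbitrarily flat zigzag already moves the stability boundary.

**Theorem 12.** *Let $m=1$. Suppose that $A$ has no eigenvalue on the unit circle and at least two outside it, counted with multiplicity. Suppose also that no quotient of two distinct unstable eigenvalues is a root of unity. Then there is $c>0$ with the following property. For every $\ell\in(0,1]$, some $\ell$-Lipschitz compensator and some static controller give $\sup_k\mathbb E|x_k|^2<\infty$ for every $x_0$ under Bernoulli losses of probability*

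$$p=M^{-2}+c\,\ell^2.$$

**Proof.** See the Appendix. ∎

In contrast, if $\Sigma_w\succ0$, no factor $\phi\in[-1,1]$ and no controller achieve this for any $p\ge M^{-2}$. This is essentially the limitation of [3,10]. A short proof that covers nonlinear controllers is at the end of the Appendix.

## 7 Numerical case study

The following values come directly from the formulas above.

### 7.1 Single-input and multi-input examples

The controllable single-input plant in [10, Sec. 5] has eigenvalues $2$ and $1.1$. Linear compensation requires $p<2.2^{-2}\approx0.207$. Theorem 12 exceeds this value with any positive Lipschitz constant, and Corollary 7 covers every $p<0.25$ with one compensator and one controller. The infimal growth rate for a finite cost ratio is $2.2$.

Next, let $A=\operatorname{diag}(8,2,1.5)$ and let $B$ have no zero entry. With one input, $\gamma^\star=24$. With two inputs, $\gamma^\star=\min(\sqrt{24},3)=3$: one input cancels the fastest mode, and the other carries the digits for the remaining two.

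### 7.2 The rotary inverted pendulum

The channel condition of Corollary 7 fails for the pendulum and channel printed in [22, Sec. 7.1]. There, $\det(2I-A)\approx-0.0127<0$, so $A$ has a real eigenvalue above $2$. All entries of $P_0$ are positive, and the first is $0.257\cdot0.974>0.2503$.

The event that all packets before time $k$ are lost therefore contributes at least a positive multiple of $(4\cdot0.2503)^k$ to $\mathbb E|x_k|^2$. With the printed parameters, no compensator keeps the second moment bounded. The stability test in [22] truncates the burst length and does not see this tail. The finite-horizon guarantee of Theorem 6(a) needs no channel condition.

## 8 Conclusions

A fixed nonlinear function of the last input can approach the cost of a predictive actuator uniformly over Markov channels. Under the stated spectral hypotheses, the optimal excess in the worst-case ratio is of order $1/\ell$. When each input alone can stabilize the plant, the infimal growth rate for a finite ratio is $\gamma^\star$.

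These results assume exact real numbers, and they do not claim a saving in transmitted bits. We have not determined whether continuous compensators can approach $\gamma^\star$, whether $\gamma^\star$ itself is attained, or whether the order $\ell^2$ in Theorem 12 is optimal.

## Appendix: Proof of Theorem 12

Inputs with bounded second moments keep the stable modes bounded in mean square. We may therefore assume that all eigenvalues are unstable, that $n\ge2$, and that $(A,b)$ is controllable, where $b=B$. Put $p_0=M^{-2}$.

*Step 1: an identity at the linear threshold.* The Gramian $\mathcal G=\sum_{j\ge1}A^{-j}bb^\top(A^{-j})^\top\succ0$ satisfies $A\mathcal GA^\top=\mathcal G+bb^\top$. Taking determinants gives $b^\top\mathcal G^{-1}b=M^2-1$. Set

$$
Y=\frac{\mathcal G^{-1}}{M^2-1},\qquad H=-b^\top YA,\qquad V(x)=x^\top Yx.
$$

Then $b^\top Yb=1$, and the Sherman–Morrison formula [9] gives $A^\top YA=Y+(1-p_0)H^\top H$. Hence

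$$
V(Ax+bu)=V(x)+(u-Hx)^2-p_0(Hx)^2.\tag{A.1}
$$

In particular, $V(x)\ge p_0(Hx)^2$. The pair $(H,A)$ is observable, since an eigenvector in $\ker H$ would have an eigenvalue of modulus one.

*Step 2: nondegeneracy.* Put $\tilde H=H(A+bH)$ and $g(x)=|Hx|\,|\tilde Hx|$. We claim that for every $x\ne0$, some finite product $\Pi$ of the matrices $A$ and $A+bH$ has $g(\Pi x)>0$.

We use the Skolem–Mahler–Lech theorem [5,12] in the following form. If the characteristic roots of a linear recurrence are nonzero and no quotient of two distinct roots is a root of unity, then every nonzero solution has finitely many zeros.

Let $E=A+(Hb)I$, so that $\tilde HA^jx=HA^jEx$. If $Ex\ne0$, the sequences $HA^jx$ and $HA^jEx$ are both nonzero by observability. Then $g(A^jx)>0$ for large $j$.

If $Ex=0$, then $x$ is an eigenvector of $A$, so $Hx\ne0$. The vector $x'=(A+bH)x$ satisfies $Ex'=(Hx)Eb$. This is nonzero, because controllability and $n\ge2$ prevent $b$ from being an eigenvector. The first case applies to $x'$, proving the claim.

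By homogeneity and compactness of the unit sphere, there is $N$ such that the sum of $g(\Pi x)$ over all products of length less than $N$ is at least a positive multiple of $|x|^2$.

*Step 3: the design.* For a large constant $\Lambda$, put

$$
\kappa=\Lambda/\ell,\qquad\varepsilon=\ell^2/\Lambda,\qquad p=p_0+\varepsilon/\Lambda,\qquad f=(\varepsilon/\kappa)Z_\kappa.
$$

The function $f$ is $\ell$-Lipschitz and $|f(s)|\le\varepsilon|s|$. At the two endpoints of a tooth this is an equality, and $f$ has opposite signs. Both $\varepsilon$ and $1/\kappa$ are at most $1/\Lambda$, and $\kappa^{-2}=\varepsilon/\Lambda$. The constants below do not depend on $\ell$ or on $\Lambda$, provided that $\Lambda$ is large.

If $Hx=0$, the controller sends $u=0$. Otherwise it takes a tooth containing $Hx$ and sends an endpoint $u$ at which $f(u)\tilde Hx\ge0$. By (5) and $q\le2$,

$$
|u-Hx|\le4|Hx|/\kappa,\qquad f(u)\,\tilde Hx\ge\varepsilon g(x)/2.\tag{A.2}
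$$

*Step 4: one-step drift.* Let $s_k=f(u_{k-1})$, so that $(x_k,s_k)$ is a Markov process. Define

$$
W(x,s)=V(x)-2psHx+2s^2,\qquad W_k=W(x_k,s_k).
$$

For large $\Lambda$ we have $p^2\le p_0$, and hence $V(x)/2\le W(x,s)\le C(|x|^2+s^2)$.

Let $\mathbb E_k$ denote expectation given $(x_k,s_k)=(x,s)$. By (A.1),

$$
\begin{aligned}
\mathbb E_kW_{k+1}-W_k={}&(1-p)(u-Hx)^2+(p-p_0)(Hx)^2-(2-p)s^2\\
&-2p\,\mathbb E_k[s_{k+1}Hx_{k+1}]+2\,\mathbb E_ks_{k+1}^2+\operatorname{tr}Y\Sigma_w.
\end{aligned}
$$

Here $\mathbb E_ks_{k+1}^2\le C\varepsilon^2(|x|^2+s^2)$. By (A.2),

$$
\begin{aligned}
\mathbb E_k[s_{k+1}Hx_{k+1}]&=(1-p)f(u)\big(\tilde Hx+Hb\,(u-Hx)\big)+pf(s)H(Ax+bs)\\
&\ge\tfrac12(1-p)\varepsilon g(x)-C(\varepsilon/\kappa)|x|^2-C\varepsilon|s|(|x|+|s|).
\end{aligned}
$$

Using $C\varepsilon|s||x|\le s^2/4+C^2\varepsilon^2|x|^2$, we obtain, for large $\Lambda$,

$$
\mathbb E_kW_{k+1}-W_k\le-p(1-p)\varepsilon g(x)+\frac{C\varepsilon}{\Lambda}|x|^2-\frac{s^2}{2}+C.\tag{A.3}
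$$

*Step 5: drift over $N$ steps.* Fix a loss pattern of length $j<N$. Let $\Pi$ be the corresponding product, with $A$ for a loss and $A+bH$ for a delivery. On this pattern, (A.2) and $|f(s)|\le\varepsilon|s|$ give, by induction,

$$
|x_{k+j}-\Pi x|\le C\Big(|x|/\Lambda+|s|+\sum_{i<N}|w_{k+i}|\Big).
$$

In particular, $\mathbb E_k|x_{k+j}|^2\le C(|x|^2+s^2+1)$. Every such pattern has probability bounded away from zero, and $g(y+e)\ge g(y)-C|y||e|-C|e|^2$. Step 2 therefore gives $\mu>0$ such that, for large $\Lambda$,

$$
p(1-p)\sum_{j<N}\mathbb E_k\,g(x_{k+j})\ge\mu|x|^2-C(s^2+1).
$$

Summing (A.3) over $N$ steps yields

$$
\mathbb E_kW_{k+N}-W_k\le-\varepsilon(\mu-C/\Lambda)|x|^2-(\tfrac12-C\varepsilon)s^2+C.
$$

Fix $\Lambda$ so large that the two brackets are at least $\mu/2$ and $1/4$. Then $\mathbb EW_{k+N}\le(1-\mu'\varepsilon)\mathbb EW_k+C$ for some $\mu'\in(0,1)$. Hence $\mathbb EW_k$, $\mathbb E|x_k|^2$, and $\mathbb Eu_k^2$ are bounded. This proves the theorem with $c=\Lambda^{-2}$. ∎

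*The linear limitation.* Let $f(s)=\phi s$ with $|\phi|\le1$, and let $\Sigma_w\succ0$. Put

$$\tilde x_k=x_k+\phi(A-\phi I)^{-1}b\,u_{k-1},\qquad\tilde b=A(A-\phi I)^{-1}b.$$

Then $\tilde x_{k+1}=A\tilde x_k+\delta_k\tilde b\,(u_k^c-\phi u_{k-1})+w_k$. Apply (A.1) to the controllable pair $(A,\tilde b)$, with the corresponding $Y$ and $V$. For $p\ge p_0$ and any controller, it gives

$$\mathbb EV(\tilde x_{k+1})\ge\mathbb EV(\tilde x_k)+\operatorname{tr}Y\Sigma_w.$$

So $\mathbb E|\tilde x_k|^2$ is unbounded. Since $bu_{k-1}=x_k-Ax_{k-1}-w_{k-1}$, so is $\mathbb E|x_k|^2$.
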